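# The Price of Security in Non-Coherent Over-the-Air Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ devices holds a $k$-sparse vector in the unit ball of $\mathbb R^d$, and a receiver wants their mean to $\ell_2$-error $\epsilon$ over a non-coherent Rayleigh fading channel. Without security, about $k/\epsilon^2$ channel uses suffice. We determine the cost when the receiver must learn nothing except the mean. Up to lower-order factors, it is
$$\min\{nk,\ d/\epsilon^2,\ k/\epsilon^4\}.$$
In large, high-dimensional networks, security therefore squares the dependence on accuracy. The converse holds for all codes, even with secret keys and feedback. The matching schemes need neither, and they decode from majority votes. We also show that zero leakage is much more expensive than small leakage. For keyless one-shot summation of sparse counts in $\{0,\dots,B\}$, it takes $nkB$ channel uses up to logarithmic factors, so unary encoding is essentially optimal.

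## I. Introduction

Over-the-air computation (AirComp) lets many devices transmit at once, so that an access point (AP) receives an aggregate. This may save radio resources. It may also replace cryptographic secure aggregation [5], because individual signals are never received. Non-coherent schemes [2]–[4] are of particular interest, since they need no phase synchronization.

Hellström, Jeong, Özgür, Fodor and Fischione [1] brought sparsity into this setting with majority vote compressed sensing (MVCS). They sought a tunable tradeoff between channel uses and error. They also observed that, for histograms, the channel provides security without keys. That observation does not extend to signed vectors such as gradients. The received energy in MVCS depends on $\sum_i|\langle m_t,x_i\rangle|$, where $m_t$ is a measurement vector, and this is not a function of $\sum_i x_i$.

The optimal tradeoff for secure aggregation of such vectors has, to our knowledge, not been determined. Chen et al. [6] prove lower bounds for dropout-tolerant digital secure aggregation, but their model does not cover a superposition channel. Recent work on sparse aggregation treats digital links, either without security [7] or with an offline key phase [8].

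Our converse rests on cancellation. Half of the devices could hold large entries of random sign on any chosen $k$ coordinates, while barely changing the mean. These *decoys* make the chosen coordinates hard to estimate over a non-coherent channel. An insecure scheme suffers only where the decoys actually are. A secure scheme cannot reveal where they are, so it suffers on all coordinates at once.

Our contributions are the following.

- We prove that every secure scheme needs $\min\{nk,d/\epsilon^2,k/\epsilon^4\}$ channel uses, up to a squared logarithm (Theorem 2).
- We match the last two terms with a secure variant of MVCS (Theorem 1), and the first with a coded scheme (Theorem 3). This gives the whole tradeoff (Theorem 4).
- We derive a lower bound for secure distributed learning with any number of rounds (Corollary 1).
- We show that nonnegative data escape the $\epsilon^{-4}$ law, and we determine the cost of summing counts with zero leakage (Theorem 5).

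Several ideas have earlier sources. Feigenbaum et al. [9] introduced the requirement that an approximation reveal no more than the exact value. Fisher information and product-form transcripts are standard tools in distributed estimation [10], [11]. A similar fourth-power rate occurs under local differential privacy [12], which is a different constraint. Our coded scheme builds on cryptography from anonymity [13], [14].

## II. Background

### A. Non-Coherent Majority Votes

We use the channel of [1], which has independent Rayleigh fading across devices and channel uses. The fading is unknown to all parties. Let $p_i[t]\ge0$ be the received power of device $i$ at use $t$, averaged over fading and divided by the noise power. Given these powers,
$$y[t]\sim\mathcal{CN}(0,S[t]),\qquad S[t]=1+\sum_{i=1}^n p_i[t].\tag{1}$$
We require $\mathbb E\,p_i[t]\le\gamma$ for every input, where $\gamma>0$ is fixed. With unequal known path losses, use the weakest device's $\gamma$ in the schemes and the strongest device's in the converses.

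A *vote* takes two channel uses, with variances $S^+$ and $S^-$, and returns $b=\operatorname{sgn}(|y^+|^2-|y^-|^2)$. The two energies are independent exponential variables, so
$$\mathbb E\,b=\frac{S^+-S^-}{S^++S^-}.\tag{2}$$

### B. The van Trees Inequality

Let $\theta_1,\dots,\theta_k$ be independent with density $\eta^{-1}\cos^2(\pi\theta/2\eta)$ on $[-\eta,\eta]$. Suppose that an observation has a density polynomial in $\theta$, and that its Fisher information satisfies $\operatorname{tr}J(\theta)\le J_0$. Then every estimator obeys [15]
$$\mathbb E\|\hat\theta-\theta\|_2^2\ge\frac{k^2}{J_0+k\pi^2/\eta^2}.\tag{3}$$

### C. Splitting and Mixing

Distances between laws are in total variation. The next lemma is a form of a result in [13].

**Lemma 1.** *Split each of $v_1,v_2\in\mathbb F_q$ into $s\ge2$ uniformly random additive shares. Replacing $v_1,v_2$ by two values with the same sum changes the law of the multiset of shares by at most $\sqrt{2q/2^s}$.*

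*Proof.* Put the shares in random order. Relative to the uniform law on $\{g:\sum_a g_a=v_1+v_2\}$, their density is
$$q\binom{2s}{s}^{-1}\sum_{|A|=s}\mathbf 1\Big\{\sum_{a\in A}g_a=v_1\Big\}.$$
The events for $A$ and $A'$ are independent unless $A'$ is $A$ or its complement. The density thus has variance at most $2q/2^s$. Apply Cauchy–Schwarz to both pairs of values. ∎

## III. Secure Majority Vote Compressed Sensing

### A. System Model and Assumptions

There are $n\ge2$ devices. Device $i$ holds $x_i\in\mathbb R^d$ with $\|x_i\|_0\le k\le d$ and $\|x_i\|_2\le1$. The AP wants $\mu=n^{-1}\sum_i x_i$ after $T$ channel uses. We measure the error in $\mu$ itself, whereas [1] measures the error in its direction.

In a *general* scheme, the parties may hold arbitrarily correlated randomness that is independent of the inputs. The AP may send unlimited feedback, and the devices hear nothing else. In a *keyless one-shot* scheme there is no feedback, and the only randomness is a public seed and independent private coins.

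The AP's *view* consists of its own randomness, the public seed and $y[1],\dots,y[T]$.

**Definition 1.** A scheme has *leakage* at most $\delta$ if any two input tuples with the same mean give views within distance $\delta$. It is an *$(\epsilon,\delta)$-scheme* if, in addition, its estimate satisfies $\Pr(\|\hat\mu-\mu\|_2>\epsilon)\le\delta$ for every input.

Throughout, $0<\epsilon,\delta\le1/2$ and
$$L=\ln\frac{nd}{\epsilon\delta},\qquad \Phi=\min\Big\{nk,\frac d{\epsilon^2},\frac k{\epsilon^4}\Big\}.$$
Unspecified constants depend only on $\gamma$. Without security, the AP can poll $O(L/\epsilon^2)$ random devices for $O(kL)$ bits each. This takes $O(kL^2/\epsilon^2)$ channel uses.

### B. Transmitter Baseband

We use $V$ votes. The public seed specifies independent uniform vectors $m_1,\dots,m_V\in\{\pm1\}^d$. Put $A=\sqrt{2\ln(4nV/\delta)}$, and let $s_i[t]$ be $\langle m_t,x_i\rangle/A$ clipped to $[-1,1]$. In vote $t$, device $i$ uses the powers
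$$p_i^\pm[t]=\gamma\,(1\pm s_i[t])/2.$$
As in [2], power is an affine function of the value. The total power of a device no longer depends on its input.

**Proposition 1.** *This transmission has leakage at most $\delta$.*

*Proof.* By Hoeffding's inequality, some clipping occurs with probability at most $2nVe^{-A^2/2}=\delta/2$. Without clipping,
$$S^\pm[t]=1+n\gamma\,(1\pm\langle m_t,\mu\rangle/A)/2.$$
So two inputs with the same mean give the same output law, outside a set of seeds of probability at most $\delta$. ∎

### C. Receiver Baseband

Let $\kappa=n\gamma/(2+n\gamma)$. The AP computes
$$u=\frac A{\kappa V}\sum_{t=1}^V b[t]\,m_t,\qquad \lambda=\frac{2A}\kappa\sqrt{\frac{2\ln(2d/\delta)}V}.$$
It outputs $\hat\mu_j=\operatorname{sgn}(u_j)(|u_j|-\lambda)_+$. This is the soft-thresholding decoder used in [1], without normalization.

**Theorem 1.** *This is a keyless one-shot $(\epsilon,\delta)$-scheme for some $T=O(L^2\min\{d/\epsilon^2,k/\epsilon^4\})$.*

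*Proof.* By (2), $\mathbb E[b[t]\mid m_t]=\kappa n^{-1}\sum_i s_i[t]$. Hence $u$ is biased only through clipping, and
$$|\mathbb Eu_j-\mu_j|\le\int_A^\infty2e^{-v^2/2}\,dv\le1/V\le\lambda/2.$$
Hoeffding's inequality gives $\|u-\mu\|_\infty\le\lambda$ with probability at least $1-\delta$. On this event, $|\hat\mu_j-\mu_j|\le\min\{|\mu_j|,2\lambda\}$. Since $\|\mu\|_1\le\sqrt k$,
$$\|\hat\mu-\mu\|_2^2\le\min\{4d\lambda^2,\ 2\lambda\sqrt k\}.$$
This is at most $\epsilon^2$ for $V$ of the stated order. ∎

## IV. A Converse for All Secure Schemes

### A. Replacing Fading by Poisson Clocks

Independent inputs become dependent once the AP observes their superposition. We will generate the channel output from a richer record that keeps them independent and still carries little information. The first step is to produce an exponential variable of mean $S$ from a Poisson process of rate $S$.

**Lemma 2.** *Let $r\ge4$ be an integer and $G\sim\mathrm{Gamma}(r,1)$. There is a positive variable $\xi$, independent of $G$, such that $\xi/G$ is within $O((3/4)^r)$ of the unit exponential law.*

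*Proof.* Using the Bessel function $\mathsf J_r$, define
$$g(u)=\Gamma(r)u^{-r/2}\mathsf J_r(2\sqrt u)=\Gamma(r)\sum_{a\ge0}\frac{(-u)^a}{a!\,\Gamma(r+a+1)}.$$
Since $\mathbb EG^{a+1}=\Gamma(r+a+1)/\Gamma(r)$, absolutely convergent termwise integration gives
$$\mathbb E[G\,g(vG)]=e^{-v},\qquad v>0.\tag{4}$$
We have $\mathsf J_r>0$ on $(0,r]$ and $|\mathsf J_r|\le1$ [16]. By Stirling's formula, the negative part of $g$ therefore has mass
$$\beta\le\Gamma(r)\int_{r^2/4}^\infty u^{-r/2}du=O\big(\sqrt r\,(2/e)^r\big).$$

The map $g\mapsto\mathbb E[G\,g(\cdot\,G)]$ sends the density of $\xi$ to that of $\xi/G$. It preserves integrals and contracts $L^1$, so (4) gives $\int g=1$. Give $\xi$ the density $g_+/(1+\beta)$. This is within $2\beta$ of $g$ in $L^1$, and the claim follows from (4). ∎

**Lemma 3.** *For every general scheme with $T\le nk$, there is a random record $\Pi$ with two properties.*

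1. *For every input, a fixed function of $\Pi$ is within $10^{-3}$ of the AP's view.*
2. *Suppose that $N$ devices have entries $U_{ij}/\sqrt k$ on the same $k$ coordinates, where the $U_{ij}$ are independent signs with means $\theta_j\in[-\frac12,\frac12]$. If all other inputs are fixed, then $\operatorname{tr}J_\Pi(\theta)\le CTL^2$.*

*Proof.* Cap every $p_i[t]$ at $2000nT\gamma$. By Markov's inequality, this changes the view by at most $1/2000$. Now $0\le\ln S[t]=O(L)$ always.

Replace channel use $t$ by the following experiment. Device $i$ runs a Poisson process of rate $p_i[t]$, and the noise runs one of rate $1$. Let $\tau_t$ be the time of the $r$th arrival overall. Let $c_{it}$ count the arrivals of device $i$ up to that time. Output a symbol with uniform phase and energy $\xi_t/\tau_t$, where $\xi_t$ is a fresh copy of $\xi$.

Conditionally on the powers, $S[t]\tau_t\sim\mathrm{Gamma}(r,1)$. By Lemma 2, some $r=O(L)$ puts each output within $1/(2000T)$ of (1). Let $\Pi$ contain all keys, seeds and coins of the scheme, together with all $\tau_t$, $c_{it}$, $\xi_t$ and phases. Coupling the outputs one use at a time proves the first property.

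*Conditional independence.* Given the past and the inputs, the density of $(\tau_t,(c_{it})_i)$ is an input-independent factor times
$$\prod_i p_i[t]^{c_{it}}e^{-p_i[t]\tau_t}.$$
Given the past of $\Pi$, the power $p_i[t]$ is a function of $x_i$ alone. This remains true with keys and feedback. The likelihood of $\Pi$ therefore factors over devices, and the rows of $U$ are independent given $\Pi$.

*Information.* The counts at one use have entropy at most $r\ln(n+1)=O(L^2)$. The density of $\ln G$ is at most $\sqrt r$. Hence the differential entropy of $\ln\tau_t$, given $U$ and the past, is at least $-\frac12\ln r$. Its unconditional differential entropy is at most $\ln(2e\,\mathbb E|\ln(\tau_t/r)|)=O(\ln L)$. The other parts of $\Pi$ are drawn independently of $U$ and the past. The chain rule gives
$$I(U;\Pi)=O(TL^2).$$

*Fisher information.* Put $M_{ij}=\mathbb E[U_{ij}-\theta_j\mid\Pi]$. The $j$th score of $\Pi$ is $\sum_iM_{ij}/(1-\theta_j^2)$. For $i\ne i'$, conditional independence gives
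$$\mathbb E[M_{ij}M_{i'j}]=\mathbb E[(U_{ij}-\theta_j)(U_{i'j}-\theta_j)]=0.$$
Pinsker's inequality gives $\mathbb EM_{ij}^2\le2I(U_{ij};\Pi)$. Since the $U_{ij}$ are independent,
$$\operatorname{tr}J_\Pi(\theta)\le\frac{32}9\sum_{i,j}I(U_{ij};\Pi)\le\frac{32}9I(U;\Pi).\qquad∎$$

### B. Decoy Devices

**Theorem 2.** *Let $n\ge800$, $\epsilon\le1/60$ and $\delta\le10^{-3}$. Every general $(\epsilon,\delta)$-scheme has $T=\Omega(\Phi/L^2)$.*

*Proof.* We may assume $T\le nk$. Set
$$N=\lfloor n/2\rfloor,\qquad R=\Big\lfloor\min\Big\{\frac dk,\frac1{(60\epsilon)^2},\frac{\sqrt N}{20}\Big\}\Big\rfloor,\qquad \eta=\max\Big\{\frac{30\epsilon}{\sqrt R},\frac{10}{\sqrt N}\Big\}.$$
Then $R\ge1$ and $R\eta\le1/2$. Take $R$ disjoint blocks of $k$ coordinates. All other coordinates will be zero.

*A random sum.* Independently for each of the $Rk$ coordinates, draw $\theta_j$ from the prior in Section II-B. Then draw $N$ independent signs $U_{ij}$ of mean $\theta_j$, and put $F_j=\sum_iU_{ij}$. Let $\mathcal G$ be the event $\|F\|_1\le Nk$. We have
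$$\|F\|_1\le Nk/2+\sum_j|F_j-N\theta_j|,\qquad \mathbb E(F_j-N\theta_j)^4\le3N^2.$$
The inequalities of Minkowski and Markov give $\Pr(\mathcal G^c)\le48R^4/N^2<10^{-3}$.

*Several inputs with this sum.* Call $N$ devices decoys and another $N$ helpers. A remaining device holds zero. The helpers can realize $F'/\sqrt k$ as their sum, for any integer vector with $\|F'\|_\infty\le N$ and $\|F'\|_1\le Nk$. To do so, list its signed units coordinate by coordinate and deal them out cyclically. Each helper gets at most $k$ units, on distinct coordinates.

Define $R+1$ input tuples.

- In $x^{(0)}$, the decoys hold zero and the helpers realize $F/\sqrt k$.
- In $x^{(a)}$, for $1\le a\le R$, decoy $i$ holds $U_{ij}/\sqrt k$ on block $a$. The helpers realize the part of $F/\sqrt k$ outside block $a$.

In each case, the helpers hold zero if their own target violates the $\ell_1$ bound. On $\mathcal G$, all these tuples have the same sum.

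Let $\hat\theta_j$ be $n\sqrt k\,\hat\mu_j/N$ clipped to $[-\eta,\eta]$, and define
$$\Delta_a=\frac1{k\eta^2}\sum_{j\in\text{block }a}(\hat\theta_j-\theta_j)^2\in[0,4].$$

*Every block is hard.* Suppose that $CTL^2\le k/\eta^2$, with $C$ from Lemma 3. Run the clock experiment on $x^{(a)}$, and condition on all $\theta_j$ and $U_{ij}$ outside block $a$. The helpers' inputs are then fixed. Lemma 3 and (3) give
$$\mathbb E\Delta_a\ge\frac1{1+\pi^2}>\frac1{11}.$$
Now return to the true channel, and use security on $\mathcal G$ to replace $x^{(a)}$ by $x^{(0)}$. Writing $\mathbb E_0$ for the resulting expectation,
$$\mathbb E_0\Delta_a\ge\frac1{11}-4\big(10^{-3}+\delta+\Pr(\mathcal G^c)\big)>0.078\quad\text{for every }a.\tag{5}$$

*Accuracy makes the average block easy.* On $\mathcal G$, an accurate estimate satisfies $\|n\sqrt k\,\hat\mu/N-F/N\|_2^2\le9k\epsilon^2$. Also $\mathbb E(F_j/N-\theta_j)^2\le1/N$, and clipping only reduces the distance to $\theta_j$. Hence
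$$\frac1R\sum_a\mathbb E_0\Delta_a\le\frac{18\epsilon^2}{R\eta^2}+\frac2{N\eta^2}+4\big(\delta+\Pr(\mathcal G^c)\big)\le0.048.$$
This contradicts (5). Therefore
$$CTL^2>\frac k{\eta^2}=\Omega\Big(\min\Big\{\frac d{\epsilon^2},\frac k{\epsilon^4},\frac{k\sqrt n}{\epsilon^2},nk\Big\}\Big).$$
The third term is the geometric mean of the second and fourth, so it can be dropped. ∎

**Remark 1.** Security was applied only to $\hat\mu$. The bound therefore holds even for a trusted AP that must merely publish an estimate revealing nothing beyond $\mu$. Inputs of norm exactly one, as in [1], are no easier: two devices holding $(x,\pm\sqrt{1-\|x\|_2^2})$ act as one device holding $x$, at the cost of one extra coordinate.

## V. The High-Accuracy Regime

Once $\epsilon<n^{-1/4}$, the lower bound stays at $nk$. We now show that this plateau is achievable.

### A. Anonymous Messages from Votes

We use a simple form of unsourced random access [17].

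**Lemma 4.** *Suppose that each device holds, in expectation, at most $M$ messages of $b$ bits. Let $\Lambda=\ln(2M/\zeta)$. There is a keyless one-shot transmission with $O(M\Lambda(b+\Lambda))$ votes whose view has a law depending only on the multiset of all messages. If there are at most $M$ messages in total, the AP recovers this multiset with probability at least $1-\zeta$.*

*Proof.* Append a private random tag to each message. Then append a checksum, given by a public random function of the tagged message. Each has $O(\Lambda)$ bits. Encode the result in $O(b+\Lambda)$ bits for the binary symmetric channel with crossover probability $1/(2+\gamma)$, with error probability at most $\zeta/(4M)$.

Use $O(\Lambda)$ frames of $2M$ slots. In each frame, every message picks a uniform slot. There it adds power $\gamma$ to the positive or negative resource of each vote, according to its codeword. The power constraint holds, and (1) does not depend on who owns a message.

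The AP decodes every slot and keeps the distinct tagged messages with valid checksums. In each frame, a message is alone with probability at least $1/2$. By (2), it then sees the stated binary channel. A tagged message that was not sent has a checksum independent of the votes. With suitable constants, each of the following has probability at most $\zeta/4$: two tags coincide, a message is never alone, its first lone copy is misdecoded, or a false message passes. ∎

### B. Secure Summation of a Small Table

Anonymity alone would reveal how many devices use each coordinate. We hide this by spreading each value along a random curve among dummy points. Such curves were used in [13] for information retrieval, under a computational assumption.

**Lemma 5.** *Each device holds $\ell$ pairs $(j,v)\in[n]\times\mathbb F_q$. Their table is $\sum v\,e_j$, summed over all pairs. Let $\sigma=\lceil2\log_2(2n\ell/\zeta)\rceil$, and let integers $h,\nu$ and the prime $q$ satisfy $h^\nu\ge n$ and $q\ge\sigma\nu h+2$. The devices can independently generate messages whose multiset determines the table and is within $3\zeta$ of a law depending only on the table. In expectation, and with probability at least $1-\zeta$, the number of messages is $O(D\ln(qD/\zeta))$, where*
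$$D=n\ell q+q^{\nu+2}\ln(q^{\nu+1}/\zeta).$$
*Each message has $O(\nu\ln q)$ bits.*

*Proof.* Fix $H\subset\mathbb F_q$ of size $h$, and identify $[n]$ with a subset of $H^\nu$. Let $\psi(u)$ be the vector of tensor-product Lagrange polynomials on $H^\nu$, so that $\psi(j)=e_j$. A *site* is a pair $(a,u)\in\mathbb F_q^\times\times\mathbb F_q^\nu$. For a vector $z$ indexed by sites, put
$$\Psi z=\sum_{a,u}z(a,u)\psi(u).$$

The kernel of $\Psi$ is spanned by fewer than $q^{\nu+1}$ *masks*, each supported on at most $h+1$ sites. One family consists of the vectors $\mathbf 1_{(a,u)}-\mathbf 1_{(1,u)}$ with $a\ne1$. The other has one mask for each $u\notin H^\nu$: the Lagrange interpolation relation for $(1,u)$ along its first coordinate outside $H$. These masks reduce every $z$ to a vector supported on $\{1\}\times H^\nu$, where $\Psi$ is injective.

Put $Q=q-1$. Each device makes three kinds of deposits.

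1. For each pair $(j,v)$, it draws a curve $c(a)=j+c_1a+\dots+c_\sigma a^\sigma$ with uniform coefficients in $\mathbb F_q^\nu$. It deposits $-v$ at $(a,c(a))$ for every $a\ne0$.
2. It selects each mask with probability $\min\{1,n^{-1}\ln(q^{\nu+1}/\zeta)\}$. It deposits a uniform multiple of each selected mask, one deposit per site of the mask's support.
3. At each site, it deposits zero a $\mathrm{Poisson}(Q/n)$ number of times.

There are $O(D)$ deposits in expectation and, by Chernoff's bound, with probability at least $1-\zeta$. Each deposit is split into $s=O(\ln(qD/\zeta))$ additive shares. A message consists of a site and one share.

*Correctness.* Let $z$ be the vector of totals at the sites. The polynomial $\psi\circ c$ has degree at most $q-2$, so it sums to zero over $\mathbb F_q$. Thus each pair contributes $v\,e_j$ to $\Psi z$, while masks and zeros contribute nothing.

*Security.* Let the *load* of a site be its number of deposits. Apply Lemma 1 repeatedly to move each site's total into one deposit. For suitable $s$, the message multiset is within $\zeta$ of one generated from the loads and $z$ alone.

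With probability at least $1-\zeta$, every mask is selected. Given such selections, the curves and the Poisson counts, $z$ is uniform on the preimage of the table under $\Psi$. It remains to show that the loads hide the indices.

Consider one curve through $j$, together with the independent $\mathrm{Poisson}(Q)$ loads from the zeros. Relative to those Poisson loads $Z$, the combined loads have density
$$\mathcal L_j=\mathbb E_c\prod_{a\ne0}\frac{Z_{a,c(a)}}Q.$$
For $A\subseteq\mathbb F_q^\times$, let $P_{j,A}$ be the law of $(c(a))_{a\in A}$. It is uniform if $|A|\le\sigma$. Otherwise its atoms have mass at most $q^{-\nu\sigma}\le2^{-\sigma}$. Expand in the independent centered variables $Z_{a,u}/Q-1$, which have variance $1/Q$. Orthogonality gives
$$\mathbb E(\mathcal L_j-\mathcal L_{j'})^2=\sum_AQ^{-|A|}\|P_{j,A}-P_{j',A}\|_2^2\le2^{1-\sigma}(1+1/Q)^Q\le2e\,2^{-\sigma}.$$
All other loads are added independently. Changing the $n\ell$ indices to a fixed index, one at a time, thus changes the law of the loads by at most $2n\ell\,2^{-\sigma/2}\le\zeta$. ∎

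### C. The Complete Tradeoff

**Theorem 3.** *There is a keyless one-shot $(\epsilon,\delta)$-scheme that decodes from votes and has*
$$T\le nk\,L^{O(1)}\exp\big(O(\sqrt{\ln n\,\ln L})\big).$$

*Proof.* We use a hashing sketch with median decoding [18]. In each of $\rho=O(L)$ repetitions, the public seed hashes $[d]$ uniformly into $4k$ tables of $n$ cells. Put
$$W=\lceil4nk\rho/\delta\rceil,\qquad K=\lceil(W+nk)\sqrt d/\epsilon\rceil.$$
Device $i$ rounds each nonzero entry of $Kx_i$ toward zero and assigns it to its cell. It also adds an independent uniform integer from $[-W,W]$ to cell $i$ of every table.

A device has $\ell$ or more entries in a given table with probability at most $4^{-\ell}$. For some $\ell=O(L)$, this happens nowhere, except with probability $\delta/8$. Each device pads or truncates its list to exactly $\ell$ pairs per table, including its noise.

Cell totals have magnitude at most $nkK+W$, so their residues modulo $O(L)$ distinct primes determine them. Run Lemma 5 for every table and prime. Take $\zeta$ to be $\delta/100$ divided by the number of runs, which is $O(kL^2)$. Label the messages by their run, and send them all by Lemma 4.

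*Accuracy.* In one repetition, coordinate $j$ shares its cell with another element of $\operatorname{supp}\mu$ with probability at most $1/4$. Otherwise the cell total is within $W+nk$ of $nK\mu_j$. Let $\hat\mu_j$ be the median of its $\rho$ cell totals, divided by $nK$. For suitable $\rho$, Hoeffding's inequality and a union bound give $\|\hat\mu-\mu\|_\infty\le\epsilon/\sqrt d$, with total failure probability at most $\delta$.

*Security.* Take two inputs with the same mean, and a seed for which neither is truncated. Their noiseless tables differ only through rounding, by at most $2nk\rho$ in $\ell_1$. Their noisy tables are therefore within $2nk\rho/(2W+1)\le\delta/4$ in law. Truncation adds at most $\delta/4$, and Lemma 5 adds $6\zeta$ per run. The total is less than $\delta$.

*Cost.* Take $\nu=\lceil\sqrt{\ln n/\ln L}\rceil$ and $h=\lceil n^{1/\nu}\rceil$. By Chebyshev's prime estimates, all the primes can be taken below $hL^{O(1)}$. Then $D\le n^{1+2/\nu}L^{O(\nu)}$, and messages have $O(L)$ bits. Lemma 4 gives the stated bound. ∎

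Theorems 1–3 combine into our main result.

**Theorem 4.** *Let $n\ge800$, $\epsilon\le1/60$ and $\delta\le10^{-3}$. Let $T^*$ be the least length of an $(\epsilon,\delta)$-scheme, among either general or keyless one-shot schemes. If $\min\{d/\epsilon^2,k/\epsilon^4\}\le nk$, then*
$$\Omega(\Phi/L^2)\le T^*\le O(\Phi L^2).$$
*In all regimes, if $L=n^{o(1)}$, then*
$$T^*=\min\Big\{nk,\frac d{\epsilon^2},\frac k{\epsilon^4}\Big\}\cdot n^{\pm o(1)}.$$

## VI. The Tradeoff Applied to Machine Learning

Because the converse allows feedback, it covers an entire training run. Give device $i$ the loss $\frac12\|w\|_2^2-\langle x_i,w\rangle$. The average loss function and $\mu$ determine each other, and the excess loss at $w$ is $\frac12\|w-\mu\|_2^2$. Theorem 2 with $\epsilon=\sqrt{2\alpha}$ gives the following.

**Corollary 1.** *Under the parameter conditions of Theorem 2, suppose that a training algorithm reaches excess loss $\alpha$ with probability at least $1-\delta$, and leaks at most $\delta$ beyond the average loss function. Over all rounds, it needs $\Omega(L^{-2}\min\{nk,d/\alpha,k/\alpha^2\})$ uplink channel uses.*

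Polling needs only $O(kL^2/\alpha)$. For large $n$ and $d$, security thus slows the optimal decay of the excess loss on this problem to order $T^{-1/2}$, whereas $T^{-1}$ is achievable without it.

## VII. The Tradeoff Applied to Histogram Estimation

Decoys need entries of both signs. Histograms, and nonnegative vectors in general, avoid the penalty.

**Proposition 2.** *For nonnegative inputs and any fixed failure probability, error $\epsilon$ is achievable with zero leakage in $O(kL^2/\epsilon^2)$ channel uses.*

*Proof.* Device $i$ sends $\mathrm{Poisson}(ax_i[j]/n)$ copies of each index $j$ by Lemma 4. The total counts are independent $\mathrm{Poisson}(a\mu_j)$ variables, so their law depends only on $\mu$. Dividing them by $a$ gives mean squared error at most $\sqrt k/a$. The expected number of messages is at most $a\sqrt k$. Take $a$ to be a large multiple of $\sqrt k/\epsilon^2$, and apply Markov's inequality to both quantities. ∎

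For exact counts, device $i$ can send $x_i[j]$ copies of $j$. We show that this unary encoding cannot be substantially improved if the leakage must be zero.

**Theorem 5.** *Let $n\ge8$, and let the inputs be the $k$-sparse vectors in $\{0,\dots,B\}^d$. Every keyless one-shot scheme with zero leakage that recovers the sum with probability at least $0.9$ has $T=\Omega(nkB/\ln n)$. Unary encoding achieves $T=O(nkB\ln^2(ndB))$.*

*Proof.* The upper bound is Lemma 4 with $M=nkB$. For the lower bound, restrict the inputs to $\{0,\dots,B\}^k$ and write $f=\sum_ix_i$.

Given the public seed, the characteristic function of $y$ at $w\in\mathbb C^T$ is
$$e^{-\|w\|^2/4}\prod_i\phi_{i,x_i}(w),\qquad \phi_{i,x}(w)=\mathbb E\Big[e^{-\sum_t|w_t|^2p_i[t]/4}\,\Big|\,x_i=x\Big]\in(0,1].$$
For almost every seed, this product depends only on $f$. Moving one unit of coordinate $j$ between two devices shows that $\ln\phi_{i,x+e_j}-\ln\phi_{i,x}$ depends on neither $i$ nor $x$. Hence
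$$\prod_i\phi_{i,x_i}(w)=\exp\big(a(w)+\langle f,b(w)\rangle\big)$$
for real $a(w)$ and $b(w)$. The exponent is nonpositive at the integer points of $[0,nB]^k$, and so on the whole box.

By Fourier inversion, the density of $y$ extends to complex $f$ with real part in this box. The extension is holomorphic in the interior and has modulus at most $\pi^{-T}$.

Put $\varrho=10T(1+n\gamma)$ and
$$g(f)=\mathbb E_f\big[(-1)^{\sum_j\hat f_j}\,\mathbf 1\{\|y\|^2\le\varrho\}\big].$$
The ball has volume $(\pi\varrho)^T/T!$. After averaging over the seed, $g$ therefore extends in the same way, with $|g|\le g_0:=(10e(1+n\gamma))^T$. At integer points, correctness and Markov's inequality give
$$(-1)^{\sum_jf_j}g(f)\ge0.7.$$

Let $f^0$ be the center of the box, and let $v$ be real with $\|v\|_\infty\le nB/4$. The function $z\mapsto g(f^0+zv)$ is holomorphic and bounded by $g_0$ for $|z|<2$. By Cauchy's estimate, the homogeneous Taylor term of degree $r$ has modulus at most $g_02^{-r}$ at $v$. So a polynomial of total degree $O(T\ln n)$ approximates $g$ within $1/2$ on this smaller box.

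The smaller box contains a grid with $M+1$ consecutive integers per coordinate, where $M\ge nB/4$. On this grid the polynomial has the strict sign $(-1)^{\sum_jf_j}$. As in the classical degree bound for parity [19], its mixed difference of order $M$ in every coordinate is then nonzero. Its degree is thus at least $kM\ge nkB/4$. ∎

Theorem 3, applied to $x_i/(B\sqrt k)$ with $\epsilon=1/(3nB\sqrt k)$, recovers the same sum exactly with leakage $\delta$. For fixed $n$, its cost is polynomial in $\ln(B/\delta)$. Zero leakage instead costs exponentially much in the number of bits per count. For ordinary histograms, where $k=B=1$, Theorem 5 gives the optimal cost $n$ up to logarithmic factors. The bound in [1] is $O(n^4\log d)$.

## VIII. Conclusion

A non-coherent channel can provide secure aggregation of sparse vectors without keys. The optimal cost is $\min\{nk,d/\epsilon^2,k/\epsilon^4\}$ up to lower-order factors, and neither keys nor feedback improve it further. In high dimension, the cost grows as $\epsilon^{-4}$ until $\epsilon$ reaches $n^{-1/4}$. Beyond that point, additional accuracy is almost free.

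We have not shown that the subpolynomial overhead in Theorem 3 can be made polylogarithmic, and we have not determined the zero-leakage cost for signed vectors. The security of our schemes also relies on the model of [1], in which path loss is compensated exactly and the AP does not know the fading.

## References

[1] H. Hellström, J. Jeong, A. Özgür, V. Fodor, and C. Fischione, "Majority vote compressed sensing," arXiv preprint, Oct. 2025.

[2] M. Goldenbaum and S. Stańczak, "Robust analog function computation via wireless multiple-access channels," *IEEE Trans. Commun.*, 2013.

[3] A. Şahin, "Distributed learning over a wireless network with non-coherent majority vote computation," *IEEE Trans. Wireless Commun.*, 2023.

[4] M. Dahl, Z. Chen, and E. G. Larsson, "A unified framework for unbiased non-coherent over-the-air computation," arXiv:2605.28453, 2026.

[5] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *ACM CCS*, 2017.

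[6] W.-N. Chen, A. Özgür, G. Cormode, and A. Bharadwaj, "The communication cost of security and privacy in federated frequency estimation," *AISTATS*, 2023.

[7] F. Ye and Y. Fan, "Optimal communication for distributed sparse histogram aggregation," arXiv:2611.04285, 2026.

[8] H. Tang, J. Zhu, and X. Tang, "Secure aggregation with top-K sparsification in decentralized federated learning," arXiv:2606.10780, 2026.

[9] J. Feigenbaum, Y. Ishai, T. Malkin, K. Nissim, M. J. Strauss, and R. N. Wright, "Secure multiparty computation of approximations," *ACM Trans. Algorithms*, 2006.

[10] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, 2020.

[11] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*, 2016.

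[12] J. C. Duchi, M. I. Jordan, and M. J. Wainwright, "Local privacy and minimax bounds: Sharp rates for probability estimation," *NIPS*, 2013.

[13] Y. Ishai, E. Kushilevitz, R. Ostrovsky, and A. Sahai, "Cryptography from anonymity," *FOCS*, 2006.

[14] Y. Ishai, M. Kelkar, D. Lee, and Y. Ma, "Information-theoretic single-server PIR in the shuffle model," *ITC*, 2024.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[16] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge Univ. Press, 1944.

[17] Y. Polyanskiy, "A perspective on massive random-access," *IEEE ISIT*, 2017.

[18] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, 2005.

[19] M. Minsky and S. Papert, *Perceptrons*. MIT Press, 1969.
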